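# Teaching DNF Formulas with a Single Batch of Contrastive Examples

Claude

*Autonomous unpublished manuscript*

## Abstract

In the teaching model of Goldman and Mathias, a teacher picks polynomially many labeled examples, an adversary adds further correctly labeled ones, and a polynomial-time learner must identify the target exactly. We address whether DNF formulas can be taught in this way, a question that goes back to the 1990s. We show that $O(sn^2)$ examples suffice for every $s$-term DNF on $n$ variables. The learner is deterministic and uses one fixed public string, which is independent of the target and can be removed under a standard derandomization hypothesis. The teaching set records an interaction in which a greedy teacher gives contrastive examples to an active learner. Greedy choices can be recognized inside any larger sample, so the learner can replay the interaction alone. The same method shows that a class can be taught to a polynomial-time learner if and only if it can be taught to a learner that is allowed time exponential in $n$. Finally, under complexity assumptions, general circuits cannot be taught, and the learner for DNF cannot be required to output a DNF.

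## 1 Introduction

Machine teaching asks how much easier learning becomes when the examples are chosen by someone who knows the target [Goldman and Kearns, 1995]. Most work measures the saving in examples. Much less is known about the saving in computation. The standard setting for that question is due to Goldman and Mathias [1996], and is closely related to identification from polynomial time and data [Gold, 1978; de la Higuera, 1997]. The teacher is computationally unbounded and the learner runs in polynomial time. To rule out collusion, the learner must succeed on every correctly labeled superset of the teacher's examples.

Goldman and Mathias showed that classes with efficient deterministic query learners are teachable. The natural test of whether teaching achieves more is the class of DNF formulas, which is believed to be hard to learn even with queries [Angluin and Kharitonov, 1995; Daniely and Shalev-Shwartz, 2016]. Mathias [1997] observed that all classes then known to be teachable were already known to be learnable, and he taught DNF by moving to a model with many rounds of interaction. We know of no later solution for a single batch. Simulating the best exact learners takes time $2^{\tilde O(n^{1/3})}$ for polynomial-size formulas [Klivans and Servedio, 2004], or $\mathrm{poly}(n)\,2^{\tilde O(\sqrt s)}$ for $s$ terms [Alman et al., 2025].

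Our starting point is the protocol of Wang, Singla and Chen [2021]. Their teacher supplements each answer to an active learner with a *contrastive example*, selected from a query-dependent set by maximizing a marginal gain. They use greediness to bound the number of rounds. We use another consequence of it: if the learner can evaluate the gain, then no example added by an adversary can displace the teacher's choice. The whole interaction can therefore be handed over as an unordered set, and the teacher solves one hard optimization problem for the learner with each example. The task is to design a gain that is easy to evaluate and keeps the interaction short. Our contributions are as follows.

**I.** We prove that every $s$-term DNF can be taught to an efficient learner with $O(sn^2)$ examples. The dependence on $s$ is optimal (Section 4).

**II.** We prove that every efficiently evaluable class is teachable as long as the final sample has at most $2^{n/2}/(2ns)$ examples. Against an unrestricted adversary, efficient teachability is equivalent to teachability in time $2^{O(n)}\mathrm{poly}(s)$ (Section 3).

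**III.** We give two conditional limitations. General circuits are not teachable (Section 3), and an efficient learner for DNF must be allowed to output something other than a DNF (Section 4).

Our positive results are unconditional for learners with a public string, that is, for non-uniform learners. For uniform learners they rely on a derandomization hypothesis. We do not settle the uniform case unconditionally.

### 1.1 Related Work

**Teaching and contrastive examples.** Replaying a query learner on least counterexamples is the method of Goldman and Mathias [1996], and Lemma 1 adapts it to greedy choices. Specifying a term by two opposite corners is also an old device [Goldman and Kearns, 1995; Mathias, 1997]. The difficulty in a batch is that the adversary's examples create spurious terms, exponentially many of which would have to be refuted in advance. Denis et al. [1996] learn DNF approximately from helpful distributions, without an adversary. Mansouri et al. [2025] study the sample complexity of learners that know how contrastive examples are selected.

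**Learning with computational help.** Winnow over all $3^n$ terms learns DNF with $O(sn)$ mistakes in exponential time [Littlestone, 1988]. Bshouty et al. [1996] learn DNF and circuits with an NP oracle by sampling the version space. Our active learners are versions of these two algorithms, thinned by hashing in the manner of Stockmeyer [1983]. The learner that receives the batch has no oracle.

**Encoding information in examples.** If instances are arbitrarily long strings, one example can describe the target [Parekh and Honavar, 2001]. On $\{0,1\}^n$, a long description must be spread over many examples and recovered from a padded sample. We do this with the codes of Parvaresh and Vardy [2005], following the analysis of Guruswami et al. [2009]. The DNF teacher uses no codes.

## 2 Teaching with a Single Batch: Problem Formulation

The instance space is $\mathcal X=\{0,1\}^n$. A *class* is given by a polynomial-time evaluator that interprets each string $c\in\{0,1\}^s$ as a function $\mathcal X\to\{0,1\}$ of size $s$. For DNF, we instead let $s$ bound the number of terms. The target is denoted by $f$.

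### 2.1 Teaching Objective

A *learner* is a deterministic algorithm that receives $n$, $s$ and a set $S\subseteq\mathcal X$ labeled by $f$, and outputs a circuit. It may read a *public string* of length $\mathrm{poly}(n,s)$. This string depends only on $n$ and $s$, and both the teacher and the adversary know it. The learner is *uniform* if the string is empty, and *efficient* if it runs in time $\mathrm{poly}(n,s,|S|)$.

**Definition 1 (Teachability).** A set $D\subseteq\mathcal X$ is a *teaching set* for $f$ if the learner outputs a circuit computing $f$ on every $S\supseteq D$. A class is *teachable* to the learner if every target has a teaching set of size $\mathrm{poly}(n,s)$.

The teacher's running time is unrestricted. This is necessary for DNF unless $\mathrm{coNP}\subseteq\mathrm{P/poly}$, because two targets are equal exactly when they agree on the union of their teaching sets.

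Statements about uniform learners use the following hypothesis from Klivans and van Melkebeek [2002].

**Hypothesis H.** For some $\epsilon>0$, some language in $\mathrm{DTIME}(2^{O(m)})$ requires SAT-oracle circuits of size $2^{\epsilon m}$ at all large input lengths $m$.

### 2.2 Learner-Teacher Interaction Protocol

We construct teaching sets from interactions, which we call *lessons*. An active learner is specified by a set $\mathcal Z$ of possible *hints* and by two polynomial-time functions of the history $\sigma$: a hypothesis circuit $h_\sigma$, and a nonnegative integer *gain* $\Delta(z\mid\sigma)$ for $z\in\mathcal Z$. Both may depend on a fixed *seed*. For DNF the hints are contrastive examples, so $\mathcal Z=\mathcal X$.

> **Protocol 1: A lesson with a greedy teacher**
>
> Start with the empty history $\sigma$, and repeat:
> 1. If some hint has positive gain, the teacher appends $\arg\max_z\Delta(z\mid\sigma)$ to $\sigma$, breaking ties lexicographically.
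> 2. Otherwise, the learner proposes $h_\sigma$. If $h_\sigma=f$, the lesson stops. If not, the teacher appends $(x^q,f(x^q))$, where $x^q$ is the lexicographically least counterexample.

Each appended item counts as one *step*.

## 3 Greedy Teaching and Replay: A General Characterization

We first show how to remove the interaction, and then apply this to arbitrary classes. All proofs are in the appendices.

### 3.1 Replaying a Greedy Teacher

Given a labeled sample $S$ and a list $\Lambda\subseteq\mathcal Z$, the learner can *replay* Protocol 1 by searching for hints only in $\Lambda$ and for counterexamples only in $S$.

**Lemma 1.** *Suppose $\Lambda$ contains the hints, and $S$ the counterexamples, of the first $\ell$ steps of a lesson. Then the replay reproduces those steps. If the lesson stops within $\ell$ steps, the replay stops with the same hypothesis.*

The seed will serve as the public string. The next lemma removes it.

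**Lemma 2.** *Assume Hypothesis H. Suppose seeds and hints have length $\mathrm{poly}(n,s)$, and for every target at least half of the seeds give a lesson of at most $\ell=\mathrm{poly}(n,s)$ steps. Then a list containing such a seed for every target can be computed in time $\mathrm{poly}(n,s)$.*

A uniform learner replays the listed seeds in order, abandons any seed that takes an $(\ell+1)$-st step, and outputs the hypothesis of the first replay that stops. The teacher supplies the first $\ell+1$ steps for every listed seed. By Lemma 1, the output is correct.

### 3.2 Theoretical Guarantees for Arbitrary Classes

For an arbitrary class, the hints are members of the version space. The greedy teacher supplies those with the smallest hash values, and the learner takes their majority vote. Each hint is encoded as a set of examples.

**Theorem 1.** *The following hold for every class.*

*(a) There is an efficient learner such that every target $f$ has a set $D$ of $O(n^3s^4)$ examples with this property: the learner identifies $f$ from every $S\supseteq D$ with $|S|\le 2^{n/2}/(2ns)$.*

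*(b) The class is teachable to an efficient learner if and only if it is teachable to a learner running in time $2^{O(n)}\mathrm{poly}(s)$.*

*Under Hypothesis H both statements hold for uniform learners, with $|D|=\mathrm{poly}(n,s)$ in (a).*

In particular, a polynomial mistake bound achieved in time $2^{O(n)}\mathrm{poly}(s)$ suffices, since such an algorithm can be replayed on least counterexamples. Through Winnow, this covers majorities of polynomially many parities, and intersections of polynomially many halfspaces with weights in $\{-1,0,1\}$.

Part (a) shows that the adversary becomes a computational obstacle only when it adds exponentially many examples. At that scale the obstacle is real.

**Theorem 2.** *Suppose that for some $\epsilon>0$ there is a polynomial-time family $F_k:\{0,1\}^\lambda\to\{0,1\}$, $k\in\{0,1\}^\lambda$, which for large $\lambda$ no oracle circuit of size $2^{\lambda^\epsilon}$ distinguishes from a random function with advantage $1/3$. Then Boolean circuits are not teachable to any efficient learner.*

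## 4 Teaching DNF Formulas

Theorem 1 already applies to DNF. We now give a direct lesson with a much smaller teaching set.

Identify terms with the $3^n$ nonempty subcubes of $\mathcal X$, and let $[x,z]$ be the smallest subcube containing $x$ and $z$. Every term containing $x^q$ equals $[x^q,x^c]$ for exactly one $x^c$. This contrastive example keeps the features of $x^q$ that the term uses and flips all the others.

**Definition 2 (Level and vote).** A term is *alive* if it contains none of the negative counterexamples so far. The *level* of an alive term is the number of positive counterexamples so far that it contains, counted with multiplicity. Put $\omega_a=2^{a-2n}$. Given a hash function $u$ with values in $[0,1)$, the *vote* of a term $T$ at level $a$ is
$$v(T,a)=\begin{cases}0 & a=0,\\ \mathbf 1[u(T,a)<\omega_a] & 0<a<2n,\\ \omega_a & a\ge 2n.\end{cases}$$

Let $\theta$ be the least power of two with $\theta\ge1200n$.

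> **Algorithm 2: The active learner for DNF**
>
> *Constraint.* If the latest counterexample $x^q$ is positive, let $\xi(x^q)$ be the set of instances $z$, not yet given since $x^q$, for which $[x^q,z]$ is alive. Otherwise, or if there is no counterexample yet, this set is empty.
>
> *Gain.* An instance $z\in\xi(x^q)$ *names* the pair $(T,a)$, where $T=[x^q,z]$ and $a$ is its current level. Its gain is $v(T,a)$. All other instances have gain $0$.
>
> *Hypothesis.* Take the pairs $(T,a)$ named by hints so far for which $T$ is alive and still has level $a$. Predict $1$ at $x$ if those with $x\in T$ have total vote at least $\theta$.

Most terms have vote zero, so most examples are ignored as hints. The teacher can afford to supply all the hints that would not be ignored.

**Theorem 3.** *There is an efficient learner for which every DNF with at most $s$ terms has a teaching set of size $O(sn^2)$. Its public string has $O(sn^3)$ bits, and all but a $2^{-n}$ fraction of strings work for all targets simultaneously. Under Hypothesis H, DNF is teachable to a uniform efficient learner.*

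**Remark 1.** The learner need not be told $s$, provided it can read the public strings for $s=1,2,4,\dots$. Moreover, for $s\le2^{n/2}$, every learner needs $\Omega(s)$ examples on some target.

The output of Algorithm 2 is a threshold of terms. Our last result indicates that it cannot be replaced by a DNF, of any polynomial size. A *$\Sigma_2$-circuit* is a circuit $C$ that accepts $\psi$ when $\exists\alpha\,\forall\beta\;C(\psi,\alpha,\beta)=1$.

**Theorem 4.** *Suppose DNF is teachable to an efficient learner that outputs DNF formulas. Then the true quantified Boolean sentences $\forall y\,\exists w\,\varphi(y,w)$ of length $N$ are recognized by $\Sigma_2$-circuits of size $2^{O(\sqrt N)}$.*

The conclusion would be a subexponential, non-uniform collapse of the second level of the polynomial hierarchy.

## 5 Conclusion

A greedy teacher whose gain the learner can evaluate needs no interaction. This makes DNF teachable with a number of examples linear in its size, and it reduces efficient teachability in general to teachability in exponential time. Two questions remain: whether the public string can be removed without Hypothesis H, and what the optimal dependence on $n$ is in Theorem 3.

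## 6 Social Impact

This work is theoretical. Theorem 1 does show that a correctly labeled dataset can carry a long message that survives shuffling and heavy padding. Checking labels and adding data therefore do not, by themselves, prevent covert communication between a data provider and a cooperating learner.

## Appendix A: Proofs of Lemmas 1 and 2, and a Tail Bound

**Proof of Lemma 1.** Suppose the two histories agree so far. If some hint in $\mathcal Z$ has positive gain, the teacher's choice lies in $\Lambda$ and is also the first maximizer there. Otherwise no hint in $\Lambda$ has positive gain. In that case the least counterexample, if it exists, lies in $S$ and is the least one there. If there is no counterexample, both runs stop. The claim follows by induction. ∎

**Proof of Lemma 2.** Under Hypothesis H, one can list $M$-bit strings in time $\mathrm{poly}(M)$ so that every SAT-oracle circuit of size at most $M$ that accepts at least half of its inputs accepts a listed string [Klivans and van Melkebeek, 2002].

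Fix a target. With a SAT oracle, binary search finds the greedy hint and the least counterexample in polynomial time. Hence a SAT-oracle circuit of size $M=\mathrm{poly}(n,s)$, with the target hard-wired, decides whether a seed gives a lesson of at most $\ell$ steps. It accepts at least half of the seeds, so it accepts a listed one. ∎

All our hash functions are uniformly random polynomials of degree less than $t$ over a field $\mathbb F_{2^k}$. Their values, read as multiples of $2^{-k}$ in $[0,1)$, are uniform and $t$-wise independent.

**Lemma 3.** *Let $t\ge4$ be even, and let $X$ be a sum of $t$-wise independent $[0,1]$-valued variables with $\mathbb E X=\mu$. Except with probability $8\cdot2^{-t}$,*
$$|X-\mu|\le\mu/2+4t.\tag{1}$$

**Proof.** Bellare and Rompel [1994] show that $\Pr[|X-\mu|\ge a]\le8\big((t\mu+t^2)/a^2\big)^{t/2}$. For $a=\mu/2+4t$ we have $a^2\ge4(t\mu+t^2)$. ∎

We also use the fact that there are at most $2^{2nR+1}$ sequences of at most $R$ labeled examples.

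## Appendix B: Proof of Theorem 1

**Lemma 4.** *Suppose $2ns\le2^{n/2}$. There are sets $E(c)\subseteq\mathcal X$, for $c\in\{0,1\}^s$, each of size at most $4n^2s^2$, with the following property. Given $S$ with $|S|\le2^{n/2}/(2ns)$, a list containing every $c$ with $E(c)\subseteq S$ can be computed deterministically in time $\mathrm{poly}(n,s,|S|)$.*

**Proof.** We specialize the argument of Guruswami et al. [2009]. Let $b$ be the power of two with $ns<b\le2ns$. Put $q=b^2$ and $m=\lfloor n/\log_2q\rfloor\ge1$. Then $b^m>2^{n/2}/b\ge|S|$. Embed $\mathbb F_q^m$ in $\mathcal X$ by padding with zeros.

Fix an irreducible $p\in\mathbb F_q[Y]$ of degree $s$. View $c$ as a polynomial of degree less than $s$, put $c_i=c^{\,b^i}\bmod p$, and define
$$E(c)=\{(c_0(y),\dots,c_{m-1}(y)):y\in\mathbb F_q\}.$$

For $0\le j\le|S|$ with base-$b$ digits $j_0,\dots,j_{m-1}$, let $M_j=\prod_iY_i^{j_i}$. There are $|S|+1$ such monomials. Linear algebra therefore gives coefficients $\alpha_j$, not all zero, such that $Q=\sum_j\alpha_jM_j$ vanishes on $S\cap\mathbb F_q^m$.

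If $E(c)\subseteq S$, then $Q(c_0(Y),\dots,c_{m-1}(Y))$ has $q$ roots and degree at most $m(b-1)(s-1)<q$. It is thus the zero polynomial. Reducing modulo $p$ gives $\sum_j\alpha_jc^j=0$ in the field $\mathbb F_q[Y]/(p)$. So $c$ is a root of a known nonzero polynomial of degree at most $|S|$, and we list the roots that have $0/1$ coefficients.

In characteristic two, both constructing irreducible polynomials and finding roots take deterministic polynomial time [Shoup, 1990; Berlekamp, 1970]. ∎

**The lesson.** Let $\mathcal Z=\{0,1\}^s$, $R=48s$, $t=4nR$ and $K=16t$. Let $u$ be a $t$-wise independent hash function over $\mathbb F_{2^s}$. Let $V$ be the set of strings consistent with the counterexamples so far.

The *committee* consists of the hints given since the latest counterexample, or since the start if there is none. While it has fewer than $K$ members, each $c\in V$ outside it has gain $2^s(1-u(c))>0$. All other gains are zero. The hypothesis is the committee's majority vote. Whenever a hypothesis is proposed, the committee therefore consists of $\min(K,|V|)$ members of $V$ with the smallest hash values.

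Call $u$ *good* if (1) holds, with $X=|\{c\in U:u(c)<\tau\}|$ and $\mu=\tau|U|$, for every $\tau\in\{1,\frac12,\dots,2^{-s}\}$ and every set $U$ defined by consistency with at most $R$ labeled examples. By Lemma 3, this fails with probability at most $8(s+1)2^{2nR+1-t}\le2^{-n}$. Fix a good $u$.

Consider one of the first $R$ counterexamples. Let $V$ be the version space just before it, and let $U\subseteq V$ be the set of strings that misclassify it. Each of these sets is defined by at most $R$ labeled examples, and at least half of the committee lies in $U$.

- If $|V|<4K$, the committee is at least a quarter of $V$. Hence $|U|\ge|V|/8$.
- Otherwise choose $\tau$ with $4K\le\tau|V|<8K$. By (1), at least $2K-4t\ge K$ members of $V$ hash below $\tau$, so the whole committee does. Applying (1) to $U$ gives $K/2\le\frac32\tau|U|+K/4$. Hence $\tau|U|\ge K/6$ and $|U|\ge|V|/48$.

The target stays in $V$, and $2^s(1-1/48)^R<1$. There are thus fewer than $R$ counterexamples, and at most $R(K+1)=O(ns^2)$ steps.

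**Part (a).** If $2ns>2^{n/2}$, any nonempty $D$ makes the claim vacuous. Otherwise, let $D$ contain the counterexamples of the lesson and $E(c)$ for each of its hints $c$. Then $|D|=O(n^3s^4)$. The learner computes $\Lambda$ by Lemma 4 and replays the lesson. By Lemma 1 it outputs $f$.

**Part (b).** An efficient learner runs in time $2^{O(n)}\mathrm{poly}(s)$, because $|S|\le2^n$. Conversely, suppose the class is teachable to a learner with this running time. Take the union of its teaching set with the set from (a). If $|S|\le2^{n/2}/(2ns)$, run the learner from (a). Otherwise $2^n<(2ns|S|)^2$, so the given learner runs in time $\mathrm{poly}(n,s,|S|)$, and we run it.

The uniform versions follow from Lemma 2 and the procedure described after it. ∎

## Appendix C: Proof of Theorem 2

The argument is in the style of Razborov and Rudich [1997]. We may assume $\epsilon\le1$. Let $n=\lceil\lambda^{\epsilon/2}\rceil$, and restrict $F_k$ to inputs that end in $\lambda-n$ zeros. This restriction has a circuit of size $\mathrm{poly}(\lambda)$. If circuits were teachable to an efficient learner, it would have a teaching set of size $\mathrm{poly}(\lambda)\le2^n/10$, for large $\lambda$.

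Pick $x\in\mathcal X$ uniformly and run the learner on $\mathcal X\setminus\{x\}$, labeled by the oracle. Accept if the output agrees with the oracle at $x$. For $F_k$ this happens with probability at least $9/10$, since it happens whenever $x$ is outside the teaching set. For a random function it happens with probability at most $1/2$.

The test has size $2^{O(n)}\mathrm{poly}(\lambda)\le2^{\lambda^\epsilon}$. Fixing the best $x$ contradicts the assumption. ∎

## Appendix D: Proof of Theorem 3 and Remark 1

Put
$$A=2n+\log_2\theta,\qquad P=sA,\qquad R=10P,\qquad t=4nR.$$
There are at most $2^{4n}$ pairs $(T,a)$ with $0<a<2n$. Let $u$ be a $t$-wise independent hash function on them over $\mathbb F_{2^{4n}}$. Its seed has $4nt=O(sn^3)$ bits, and $\mathbb E\,v(T,a)=\omega_a$ for all $a\ge1$. For a set $J$ of pairs, write $v(J)$ for the sum of the votes and $\omega(J)$ for the sum of the weights $\omega_a$.

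**Step 1: choosing the seed.** For an arbitrary sequence $H$ of labeled examples, define
$$\begin{aligned}J_H&=\{(T,a):a\ge1,\ T\text{ is alive with level }a\text{ after some prefix of }H\},\\ L_H&=\{(T,a):a\ge1,\ (T,a+1)\in J_H\}.\end{aligned}$$
Thus $J_H$ records the levels that terms reached, and $L_H$ those that they left by promotion. For fixed $H$, neither set depends on $u$.

The pairs of level one have total weight at most $3^n\cdot2^{1-2n}\le2$. Every other pair in $J_H$ has twice the weight of its predecessor in $L_H$. Therefore
$$\omega(J_H)\le2+2\omega(L_H).\tag{2}$$

Call $u$ *good* if $|v(J)-\omega(J)|\le\omega(J)/2+4t$ for $J\in\{J_H,L_H\}$ and all $H$ of length at most $R$. Pairs with $a\ge2n$ contribute no deviation, and Lemma 3 applies to the rest. So $u$ fails to be good with probability at most $16\cdot2^{2nR+1-t}\le2^{-n}$. This event does not involve the target.

Fix a good $u$. Then $\omega(L_H)\le2v(L_H)+8t$. Combining this with (2) gives
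$$v(J_H)\le\tfrac32\omega(J_H)+4t\le6v(L_H)+28t+3\le6v(L_H)+\theta P,\tag{3}$$
where the last inequality uses $28t=1120nP$ and $\theta\ge1200n$.

**Step 2: the hypothesis counts every vote.** Suppose a hypothesis is proposed while $T$ is alive with level $a$ and $v(T,a)>0$. Then $a\ge1$, so $T$ reached this level at some positive counterexample $x^q\in T$. At that time, the corner of $T$ opposite to $x^q$ had positive gain. The teacher continued until all gains were zero, so it named $(T,a)$.

Consequently, every proposed hypothesis predicts $1$ at $x$ exactly when the current votes of *all* alive terms containing $x$ sum to at least $\theta$.

**Step 3: positive counterexamples.** An alive term of level $A$ has vote $\theta$. By Step 2, it contains no positive counterexample to the proposed hypothesis, so no alive term ever exceeds level $A$. The terms of the target are always alive, and each positive counterexample raises the level of at least one of them. There are therefore at most $sA=P$ positive counterexamples.

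**Step 4: negative counterexamples and hints.** Let $H$ be any initial segment, of length at most $R$, of the counterexamples of the lesson.

Each pair in $L_H$ was left at a positive counterexample. By Step 2, the pairs left at any one positive counterexample have total vote less than $\theta$. Hence $v(L_H)\le\theta P$, and (3) gives
$$v(J_H)\le7\theta P.\tag{4}$$

A negative counterexample kills alive terms whose current votes sum to at least $\theta$. The pairs carrying these votes lie in $J_H$, and each term dies only once. By (4), $H$ contains at most $7P$ negative counterexamples.

Thus $|H|\le8P<R$. The lesson therefore cannot reach $R$ counterexamples, and (4) holds for its full sequence. Every hint names a different pair of $J_H$ with vote at least one, so there are at most $7\theta P$ hints. The lesson has at most
$$\ell(s)=8P+7\theta P=O(sn^2)$$
steps.

**Step 5: the teaching set.** Let $D$ consist of the counterexamples and hints of the lesson. Given $S\supseteq D$, the learner replays the lesson with $\Lambda=S$. Aliveness, levels and votes are computed directly from the history and the seed, so the replay takes polynomial time. By Lemma 1 it outputs $f$. The uniform statement follows from Lemma 2. ∎

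**Proof of Remark 1.** The learner tries $s'=1,2,4,\dots$, and abandons $s'$ if its replay exceeds $\ell(s')$ steps. The teacher supplies the first $\ell(s')+1$ steps of each attempt, up to the first $s'\ge s$. That attempt stops, and any earlier attempt that stops is correct by Lemma 1. The total number of examples is $O(sn^2)$.

For the lower bound, let $s\le2^{n/2}$. There are $\binom{2^n}{s}\ge2^{ns/2}$ functions with exactly $s$ positive points, and each is an $s$-term DNF. Their labeled teaching sets are distinct. If all have size at most $k$, then $2nk+1\ge ns/2$, so $k=\Omega(s)$. ∎

## Appendix E: Proof of Theorem 4

The proof builds a function whose short implicants reveal a counterexample to the sentence. Related hardness results for implicants are due to Umans [2001]. We also use XOR substitution from proof complexity [Ben-Sasson, 2009] and a covering argument in the style of Fortnow and Santhanam [2011].

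Let $N$ be large and $d=\lceil\sqrt N\rceil$. Pad $y$ to $d^2$ bits and regard it as an element of $[2^d]^d$. Call $y$ *unwitnessed* if no $w$ satisfies $\varphi(y,w)$. The sentence is true exactly when no $y$ is unwitnessed.

**Step 1: isolation.** For every nonempty subset of $\{0,1\}^{d^2}$, a suitably distributed random system $\eta$ of affine equations has exactly one solution in that subset with probability $\Omega(1/d^2)$ [Valiant and Vazirani, 1986]. Put $\varphi_\eta(y,w)=\varphi(y,w)\vee[y\text{ violates }\eta]$.

A union bound over sentences of length $N$ gives one list of $\mathrm{poly}(N)$ systems with the following property. For each false sentence, some $\varphi_\eta$ has exactly one unwitnessed $y$. For a true sentence, no $\varphi_\eta$ has any.

Since $\Sigma_2$-circuits are closed under conjunction, it suffices to construct a test that accepts when no $y$ is unwitnessed and rejects when exactly one is. We write $\varphi$ for $\varphi_\eta$. Its size is $\mathrm{poly}(N)\le2^d$.

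**Step 2: the target function.** Let $C\ge2$ be an integer constant to be chosen, let $r=Cd$, and let $I=[d]\times[2^d]$. For $x\in\{0,1\}^I$, put
$$Y_x=\{y:x_{(j,y_j)}=0\text{ for all }j\in[d]\}.$$
If $x$ has at most $r$ zeros, then $|Y_x|\le C^d$ by the AM–GM inequality. Call $x$ *certified* if it has at most $r$ zeros and every $y\in Y_x$ has a witness. A circuit can verify this from $C^d$ witnesses. Hence there is a 3-CNF $\Gamma(x,z)$, of size polynomial in $(2C)^d$, that is satisfiable in $z$ exactly when $x$ is certified.

Introduce the following *base variables*:

- for each $k\in[r+1]$, a switch $\beta_k$ and a separate copy $z_k$ of the block $z$;
- for each $i\in I$, a chain $x_{i,1},\dots,x_{i,r+1}$.

Write $x_i=x_{i,1}$ and $x_{i,r+2}=0$. Let $\Phi$ be the 4-CNF with clauses
$$\neg x_{i,k}\vee\beta_k\vee x_{i,k+1}\quad(i\in I,\ k\in[r+1]),\qquad\neg\beta_k\vee\gamma\quad(k\in[r+1],\ \gamma\in\Gamma(x,z_k)).$$
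Define
$$g=\neg\Phi\vee\bigwedge_k\neg\beta_k,\qquad G(p,p')=g(p\oplus p').$$
Since $g(0)=1$, the function $G$ equals $1$ on the *diagonal* $\{(p,p)\}$.

Suppose $y$ is unwitnessed, and consider an assignment satisfying $\Phi$. If all switches are off, the chain clauses force $x=0$. If some switch is on, then $x$ is certified, so $y\notin Y_x$. It follows that
$$g=\neg\Phi\vee\bigwedge_{j\in[d]}\neg x_{(j,y_j)}.$$
In this case $G$ has a DNF with at most $s=16|\Phi|+2^d$ terms. Let $n$ be the number of variables of $G$. By padding, $n$ and $s$ depend only on $N$ and $C$. Moreover, $ns\le B:=(2C)^{cd}$ for an absolute constant $c$.

Say that a term *mentions* a base variable if it uses either of its two copies.

**Lemma 5.** *Let $T$ be an implicant of $G$ that meets the diagonal and mentions at most $r$ base variables. Define $x(T)\in\{0,1\}^I$ by setting $x(T)_i=0$ exactly when $T$ mentions a variable of chain $i$. Then $Y_{x(T)}$ contains an unwitnessed $y$.*

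**Proof.** Otherwise $x(T)$ is certified. Choose $k$ such that $T$ mentions neither $\beta_k$ nor any variable of $z_k$. Define a base assignment $a$ as follows. Set $\beta_k=1$, and choose $z_k$ to satisfy $\Gamma(x(T),z_k)$. Set $x_{i,1}=\dots=x_{i,k}=1$ on every unmentioned chain. Set all other variables to $0$.

Then $a$ satisfies $\Phi$ and has a switch on, so $g(a)=0$. Also, $a$ vanishes on all mentioned variables. If $(p,p)\in T$, then $(p,p\oplus a)\in T$, although $G(p,p\oplus a)=0$. This is a contradiction. ∎

**Step 3: the learner produces short lists.** Choose a constant $e$ such that teaching sets have size at most $(ns)^e$ and the learner runs in time at most $(ns+|S|)^e$. Enforce this time bound on all inputs. Put $K=4C^d$.

On a sample $S$ labeled by $G$ with $|S|\le KB^e$, the output has at most $(B+KB^e)^e\le(2C)^{c'd}$ terms, where $c'$ depends only on $c$ and $e$. Fix $C$ so large that $(2C)^{c'}\le2^C$. The output then has at most $2^r$ terms.

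Let $T$ be the first output term that meets the diagonal and mentions at most $r$ base variables, and put $Y(S)=Y_{x(T)}$. If there is no such term, put $Y(S)=\emptyset$. The list $Y(S)$ has at most $C^d$ members, and it can be computed in time $2^{O(d)}$ given the public string.

A term that mentions $j$ base variables covers at most a $2^{-j}$ fraction of the diagonal. If the output computes $G$, some term covers at least a $2^{-r}$ fraction, so $T$ exists. By Lemma 5,
$$\text{if the output on }S\text{ computes }G,\text{ then }Y(S)\text{ contains an unwitnessed }y.\tag{5}$$

**Step 4: the test.** A *candidate* is a pair $(D,y)$ with $D\subseteq\{0,1\}^n$ and $|D|\le B^e$. There are at most $2^{2^{O(d)}}$ candidates. A *certificate* consists of sets $S_1,\dots,S_m$, each of size at most $(K-1)B^e$, and a set $Y_0$ with a witness for each of its members, such that every candidate satisfies
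$$y\in Y_0\qquad\text{or}\qquad y\notin Y(D\cup S_i)\ \text{ for some }i.\tag{6}$$
A $\Sigma_2$-circuit of size $2^{O(d)}$ can test whether a certificate of size $2^{O(d)}$ exists.

Suppose exactly one $y^\star$ is unwitnessed. Then $G$ has an $s$-term DNF, and hence a teaching set $D^\star$. By (5), $y^\star\in Y(D^\star\cup S_i)$ for every $i$. Also $y^\star\notin Y_0$, since it has no witness. The candidate $(D^\star,y^\star)$ violates (6), so no certificate exists.

Suppose instead that every $y$ has a witness. We build a certificate greedily. Let $\mathcal P$ be the set of candidates that do not yet satisfy (6). If some $y$ occurs in more than a $1/K^2$ fraction of $\mathcal P$, add it to $Y_0$.

Otherwise, draw $(D_1,y_1),\dots,(D_K,y_K)$ independently and uniformly from $\mathcal P$, and let $S=\bigcup_iD_i$. The number of indices $i$ with $y_i\in Y(S)$ is at most $|Y(S)|$ plus the number of pairs $i<j$ with $y_i=y_j$. Its expectation is at most $C^d+\frac12\le K/2$. By symmetry, $\Pr[y_K\in Y(S)]\le\frac12$. So for some choice of $D_1,\dots,D_{K-1}$, adding their union to the certificate removes at least half of $\mathcal P$.

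Each addition removes at least a $1/K^2$ fraction of $\mathcal P$. After $2^{O(d)}$ additions $\mathcal P$ is empty, and we have a certificate of size $2^{O(d)}=2^{O(\sqrt N)}$. ∎
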